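# Lower bounds for the partition inequalities of the (1,2)-survivable network design problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the survivable network design problem with connectivity types in $\{1,2\}$, on a graph with $n$ nodes, $m$ edges and $k$ nodes of type 2. Kerivin and Mahjoub separate its partition inequalities with $O(k)$ submodular function minimizations. We show that a factor close to $k$ over the size of the graph cannot be avoided. Under the Strong Exponential Time Hypothesis, exact separation is impossible in time $O((mk)^{1-\varepsilon})$ for any $\varepsilon>0$. Unconditionally, there are graphs on which the polytope given by the partition and trivial inequalities has extension complexity $mk^{1-o(1)}$, against at most $mk^{o(1)}$ when all the types are made equal. We also give an extended formulation of size $O(nm)$ for this polytope on every graph. It is optimal up to a constant factor on complete graphs in which each type occurs $\Omega(n)$ times.

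*Keywords:* Survivable network; Partition inequalities; Separation problem; Extended formulation; Lower bound

## 1. Introduction

Let $G=(V,E)$ be a graph with edge costs, in which each node $v$ has a *connectivity type* $r(v)\in\{1,2\}$. The *(1,2)-survivable network design problem* asks for a cheapest subgraph joining any two nodes $u,v$ by $\min\{r(u),r(v)\}$ edge-disjoint paths. Nodes of type 2 are *special* and the others are *ordinary*. Throughout, $G$ is simple and connected, with $n$ nodes, $m$ edges and $k$ special nodes.

The model comes from the planning of fiber networks, and cutting plane algorithms for it rely on the partition inequalities [9,10,14]. Kerivin and Mahjoub [13] proved that these can be separated in polynomial time, by means of $O(k)$ submodular function minimizations. Here we ask how much of this dependence on $k$ is necessary. Let $P(G,r)$ be the set of points of $[0,1]^E$ satisfying all the partition inequalities. We prove the following.

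1. Under the Strong Exponential Time Hypothesis (SETH), membership in $P(G,r)$ cannot be decided in time $O((mk)^{1-\varepsilon})$, even for points satisfying the cut inequalities (Theorem 5.2).
2. On some graphs, every extended formulation of $P(G,r)$ has at least $mk^{1-o(1)}$ inequalities. On the same graphs, $mk^{o(1)}$ suffice if $r$ is replaced by a constant vector (Corollary 7.4).
3. On a complete graph with $k\ge4$, at least $(k-2)\binom{n-k}{2}$ inequalities are needed (Theorem 6.2).
4. On every graph, $O(nm)$ inequalities suffice (Theorem 7.3). Hence the worst case over $n$-node graphs is $\Theta(n^3)$.

Earlier work on this separation problem concerns upper bounds. For $r\equiv1$, Barahona [3] needs $n$ minimum cuts. Baïou et al. [2] treated right-hand sides that are affine in the number of parts. Barahona and Kerivin [4] gave a faster algorithm than that of [13], based on submodular flows. Partitions separating two given nodes were recently studied by Bérczi et al. [5]. We know of no earlier lower bound that reflects the number of special nodes.

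Section 2 recalls the partition inequalities and Section 3 collects facts on extended formulations. Section 4 constructs the points used in all the lower bounds. These are applied to separation in Section 5 and to extended formulations in Section 6. Section 7 gives the matching formulation.

## 2. Partition inequalities

For $S\subseteq V$, let $\delta(S)$ be the set of edges with one end in $S$, and $E[S]$ the set of those with both ends in $S$. For a partition $\pi=(V_1,\dots,V_p)$ of $V$ into nonempty sets, let $\delta(\pi)$ be the set of edges joining different parts. Call $\pi$ *separating* if at least two parts contain special nodes. The *partition inequality* of $\pi$, due to Grötschel et al. [9], is

$$x(\delta(\pi))\ge p-1\quad\text{if $\pi$ is not separating,}\tag{2.1}$$

$$x(\delta(\pi))\ge p\quad\text{if $\pi$ is separating.}\tag{2.2}$$

Its *slack* is the left-hand side minus the right-hand side. For $x\ge0$ the function

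$$f(S)=\tfrac12x(\delta(S))-1$$

is submodular, and (2.2) reads $\sum_i f(V_i)\ge0$.

The case $p=2$ gives the *cut inequalities*. Whatever $k$ is, these can be separated with polylogarithmically many maximum flows [17]. A maximum flow with polynomially bounded integer capacities takes randomized time $m^{1+o(1)}$ [6]. We shall see that the partition inequalities behave differently.

## 3. Extended formulations

An *extended formulation* of a polyhedron $P$ is a linear system, possibly with additional variables, whose solution set projects onto $P$. Its *size* is its number of inequalities. The least size is the *extension complexity* $\operatorname{xc}(P)$.

The spanning tree polytope is a face of $P(G,r)$ for $r\equiv1$, and it has a formulation of size $O(nm)$ [20,24]. On $K_n$, Pokutta and Pelleriti [21] recently proved a lower bound of $\Omega(n^3/\log^7n)$. On complete graphs our gain over that bound is therefore polylogarithmic. The gain is polynomial on the graphs of Corollary 7.4(b), whose spanning tree polytopes have small formulations.

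We use two known results. The first cannot give more than $O(n^2\log n)$ for spanning trees [15], but it becomes sharp once special nodes are present.

**Theorem 3.1** (Yannakakis [25], see also [7]). *Take finitely many points of a polytope $P$ and finitely many valid inequalities, each tight somewhere on $P$. Then the positive entries of the matrix of their slacks can be covered by $\operatorname{xc}(P)$ submatrices having only positive entries.*

**Theorem 3.2** (Dilworth truncation, see [18] and [22, Chapter 48]). *If $f$ is submodular, then the minimum of $\sum_if(V_i)$ over all partitions of $V$ equals*
$$\max\{y(V): y(S)\le f(S)\text{ for all nonempty }S\subseteq V\}.$$

We also need a standard form of flow–cut duality, with $f$ as in Section 2.

**Lemma 3.3.** *Let $I,O\subseteq V$ be disjoint. The set of triples $(x,y,\theta)$ with $x\ge0$ and*
$$y(S)+\theta\le f(S)\quad\text{for all } I\subseteq S\subseteq V\setminus O$$
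*has an extended formulation of size $O(m)$.*

**Proof.** Orient $E$ arbitrarily. Let $\varphi$ range over the vectors with $|\varphi(e)|\le x(e)/2$, and let $\partial\varphi(v)$ be the net outflow at $v$. Let $\xi$ range over the vectors of $[0,1]^V$ equal to 1 on $I$ and to 0 on $O$. The number $\max_\varphi\xi\cdot\partial\varphi=\frac12\sum_{uv}x(uv)|\xi_u-\xi_v|$ is the average of $\frac12x(\delta(S))$ over the level sets $S$ of $\xi$. By the minimax theorem,

$$\min_S\,(f(S)+1-y(S))=\min_\xi\max_\varphi\ \xi\cdot(\partial\varphi-y)=\max_\varphi\min_\xi\ \xi\cdot(\partial\varphi-y).$$

So the condition holds if and only if there are such a $\varphi$ and a vector $g\in\mathbb R^{V\setminus O}$ with $g\le\partial\varphi-y$, with $g\le0$ outside $I$, and with $g(V\setminus O)\ge\theta+1$. □

## 4. Perturbations of a survivable network

Let $G_0=(T\cup W,E_0)$ be a simple graph, where $T\cap W=\emptyset$ and $|T|\ge2$. Obtain $G$ by adding two nodes $s,s'$, adjacent to each other and to all other nodes. The special nodes are those of $T\cup\{s,s'\}$, so $k=|T|+2$.

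Given weights $c\in\mathbb R_+^{E_0}$ and $a\in\mathbb R_+^W$, let $\eta=1/(1+2c(E_0)+a(W))$. Let $c_v$ be the total weight of the edges of $E_0$ at $v$. Define $x=x^{a,c}\in[0,1]^E$ by

$$\begin{aligned}
x(e)&=\eta\,c(e)&&\text{for } e\in E_0,\\
x(sv)&=1-\eta\,c_v&&\text{for } v\in T\cup W,\\
x(s'w)&=\eta\,a(w)&&\text{for } w\in W,\\
x(s't)&=x(ss')=1&&\text{for } t\in T.
\end{aligned}$$

Call a nonempty set $Y\subseteq T\cup W$ *critical* if $|Y\cap T|\le1$. Let $\pi(Y)$ be the partition consisting of $V\setminus Y$ and the singletons of $Y$, and put

$$\sigma(Y)=a(Y\cap W)-c(E_0[Y]).$$

**Lemma 4.1.** *If $Y$ is critical, the inequality of $\pi(Y)$ has slack $\eta\,\sigma(Y)$ at $x^{a,c}$. The point $x^{a,c}$ satisfies all other partition inequalities and all cut inequalities.*

**Proof.** We have $x(\delta(t))=2$ for $t\in T$ and $x(\delta(w))=1+\eta\,a(w)$ for $w\in W$. Hence

$$x(\delta(\pi(Y)))=\sum_{v\in Y}x(\delta(v))-x(E_0[Y])=|Y|+|Y\cap T|+\eta\,\sigma(Y).$$

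For critical $Y$ the right-hand side of the inequality is $|Y|+|Y\cap T|$. This gives the first statement.

Let $x^0$ be the point for $a=0$ and $c=0$. It is the incidence vector of the network formed by the edges $ss'$, $sv$ $(v\in T\cup W)$ and $s't$ $(t\in T)$. Since $\eta\sum_vc_v<1$, we have $x(\delta(\pi))>x^0(\delta(\pi))-1$ for every $\pi$.

Suppose that $x$ violates the inequality of $\pi=(V_1,\dots,V_p)$. By integrality, $x^0(\delta(\pi))$ is at most the right-hand side, and so at most $p$. Shrinking the parts therefore turns the network into a connected multigraph with at most one cycle. The network has $|T|+1\ge3$ edge-disjoint paths between $s$ and $s'$, so these nodes lie in one part, say $V_1$.

With $Y=V\setminus V_1$ we get $x^0(\delta(\pi))=|Y|+|Y\cap T|$ and $|Y|\ge p-1$. Comparing with (2.1) or (2.2) gives $|Y|=p-1$ and $|Y\cap T|\le1$. Thus $\pi=\pi(Y)$ with $Y$ critical. Finally, $\sigma(Y)\ge0$ when $|Y|=1$, so $p\ge3$. □

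Note that $x^0\in P(G,r)$ and that all the inequalities of critical sets are tight at $x^0$. Also $\sigma(Y)\ge\sigma(Y\cup\{t\})$ for $Y\subseteq W$. Therefore

$$x^{a,c}\in P(G,r)\iff\sigma(X\cup\{t\})\ge0\ \text{ for all } t\in T,\ X\subseteq W.\tag{4.1}$$

For each $t$, this is Hakimi's condition [11] for sharing the weights of $E_0[W\cup\{t\}]$ among their ends so that $t$ receives nothing and each $w$ at most $a(w)$. One point thus encodes $|T|$ flow problems on common data.

To keep $G_0$ sparse, we let the nodes of $T$ act through a small set. Let $W$ be the disjoint union of $U$ and $J$, and choose $J_t\subseteq J$ for each $t\in T$. Write $c(A,B)$ for the weight of the edges between $A$ and $B$. We call $J$ a *hub set of weight $L$* if

- $c$ vanishes inside $J$ and between $T$ and $U$;
- $c(t,j)=L$ for $j\in J_t$, and $c(t,j)=0$ for $j\in J\setminus J_t$;
- $a(j)=L$ and $c(j,U)\le L$ for all $j\in J$.

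**Lemma 4.2.** *Let $J$ be a hub set. For $t\in T$ and $X\subseteq U$, put*
$$\sigma_t(X)=a(X)-c(E_0[X])-c(J_t,X).$$
*Then $\sigma(X\cup J_t\cup\{t\})=\sigma_t(X)$. Moreover, $x^{a,c}\in P(G,r)$ if and only if all the numbers $\sigma_t(X)$ are nonnegative.*

**Proof.** For $J'\subseteq J$,

$$\sigma(X\cup J'\cup\{t\})=a(X)-c(E_0[X])+\sum_{j\in J'}\bigl(L-c(t,j)-c(j,X)\bigr).$$

The summand equals $-c(j,X)\le0$ for $j\in J_t$ and is nonnegative otherwise. So the minimum over $J'$ is attained at $J_t$ and equals $\sigma_t(X)$. Now apply (4.1). □

## 5. Complexity of separation

SETH asserts that there is no $\varepsilon>0$ such that, for every fixed clause length, satisfiability on $N$ variables can be decided in time $O(2^{(1-\varepsilon)N})$. Here and below, algorithms may be randomized with bounded error.

In the *orthogonal vectors problem* we are given two families $\mathcal A,\mathcal B$, each of $N$ subsets of a set $J$. We must decide whether some member of $\mathcal A$ is disjoint from some member of $\mathcal B$.

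**Theorem 5.1** (Williams [23]). *Under SETH, for every $\varepsilon>0$ there is a constant $C$ such that the orthogonal vectors problem with $|J|\le C\log N$ cannot be solved in time $O(N^{2-\varepsilon})$.*

The reduction below is in the spirit of those for directed flows with many sinks in [1]. Lemma 4.1 is what carries it over to the undirected partition inequalities.

We may assume that the members of $\mathcal B$ are nonempty. Fix $\beta\in(0,1]$, and cover $\mathcal A$ by $O(N^{1-\beta})$ groups of $\lceil N^\beta\rceil$ members. Consider one group $(A_t)_{t\in T}$, and write $\mathcal B=(B_u)_{u\in U}$.

Let $W=U\cup J$ and $J_t=J\setminus A_t$. Join each $t\in T$ to the nodes of $J_t$ by edges of weight $N$. Join each $u\in U$ to the nodes of $B_u$ by edges of weight 1. Put $a(j)=N$ for $j\in J$ and $a(u)=|B_u|-1$ for $u\in U$. Then $J$ is a hub set of weight $N$, and

$$\sigma_t(X)=\sum_{u\in X}\bigl(|B_u|-1-|B_u\setminus A_t|\bigr)=\sum_{u\in X}\bigl(|A_t\cap B_u|-1\bigr).$$

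By Lemma 4.2, $x^{a,c}\notin P(G,r)$ if and only if $A_t\cap B_u=\emptyset$ for some $t$ and $u$.

If $Y\subseteq W$, every edge of $E_0[Y]$ has an end in $J$, so $c(E_0[Y])\le N|Y\cap J|\le a(Y)$. By Lemma 4.1, the point therefore always satisfies (2.1) and the cut inequalities.

The instance has $n=\Theta(N)$, $k=\Theta(N^\beta)$ and $m=O(N\log N)$. Its coordinates have the polynomially bounded common denominator $1/\eta$. Suppose that membership can be decided in time $O((mk)^{1-\varepsilon})$. Up to logarithmic factors, building and solving the instances of all the groups then takes time

$$N^{1-\beta}\bigl(N+N^{(1+\beta)(1-\varepsilon)}\bigr)\le N^{2-\beta}+N^{2-\varepsilon}.$$

The exponents do not depend on $C$, so this contradicts Theorem 5.1. We have proved the following.

**Theorem 5.2.** *Assume SETH, and fix $\beta\in(0,1]$ and $\varepsilon>0$. No algorithm decides in time $O((mk)^{1-\varepsilon})$ whether a given $x\in[0,1]^E$ satisfies the partition inequalities. This holds even if $k=\Theta(n^\beta)$, $m\le n\log^2n$, and $x$ has a polynomially bounded common denominator and satisfies (2.1) and the cut inequalities.*

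By [6], SETH thus excludes any separation algorithm that uses $O(k^{1-\varepsilon})$ minimum cuts, in graphs with $O(m)$ edges and polynomially bounded integer capacities, and $O(mk^{1-\varepsilon})$ further time.

## 6. Lower bounds for extended formulations

Let $H=(U,F)$ be a simple graph, and fix an order $u,v$ on the ends of each edge $uv$. Let $M\in[0,1]^{T\times T}$ have a positive diagonal. Denote by $\kappa(M)$ the largest size of a set $I\subseteq T$ such that $M$ is positive on $I\times I$.

Define a matrix $\widehat M$ with rows $(t,X)$, where $t\in T$ and $X\subseteq U$, and columns $(t',uv)\in T\times F$. Its entries are

$$\widehat M\bigl((t,X),(t',uv)\bigr)=\begin{cases}M(t,t')&\text{if }u\in X,\ v\notin X,\\ 1-M(t,t')&\text{if }u\notin X,\ v\in X,\\ 0&\text{otherwise.}\end{cases}$$

With $\mu(t)=M(t,t')$ and brackets denoting indicators, this entry equals

$$\mu(t)[u\in X]+(1-\mu(t))[v\in X]-[u,v\in X].\tag{6.1}$$

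**Lemma 6.1.** *At least $|T||F|/\kappa(M)$ positive submatrices are needed to cover the positive entries of $\widehat M$.*

**Proof.** Mark the entries with $t=t'$, $u\in X$ and $v\notin X$. They are positive, and there are $|T||F|2^{|U|-2}$ of them.

Consider a nonempty positive submatrix, and let $F'$ be the set of edges occurring in its columns. The incidence vector $\chi$ of any set $X$ occurring in its rows solves the system
$$\chi(u)+\chi(v)=1\qquad(uv\in F')$$
over $GF(2)$. If this system has rank $\rho$, it has $2^{|U|-\rho}$ solutions. By complementation, half of them contain a given node.

The incidence vectors of the edges of $F'$ are distinct and span a space of dimension $\rho$. The linear form given by a solution $\chi$ equals 1 on each of them. Hence $|F'|\le2^{\rho-1}$.

Fix $uv\in F'$, and let $I$ be the set of those $t$ for which the submatrix has a marked entry in column $(t,uv)$. For $t,t'\in I$, the submatrix contains column $(t',uv)$ and a row $(t,X)$ with $u\in X$, $v\notin X$. Thus $M(t,t')>0$, and so $|I|\le\kappa(M)$.

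The submatrix therefore has at most $2^{\rho-1}\cdot\kappa(M)\cdot2^{|U|-\rho-1}=\kappa(M)2^{|U|-2}$ marked entries. □

First let $G_0$ be complete, so that $G=K_n$. Let $H$ be the complete graph on $U=W$, and let $M$ be the identity, so that $\kappa(M)=1$. For a column $(t',uv)$, put

$$a(u)=a(v)=c(uv)=1,\qquad c(tu)=1-\mu(t),\quad c(tv)=\mu(t)\quad(t\in T),$$

and let all other weights be 0. Then $\sigma(X\cup\{t\})$ equals (6.1), which is nonnegative. So $x^{a,c}\in P(G,r)$ by (4.1). Up to a positive scaling of its columns, $\widehat M$ is thus a matrix of slacks as in Theorem 3.1. Lemma 6.1 gives the following.

**Theorem 6.2.** *If $k\ge4$, then $\operatorname{xc}(P(K_n,r))\ge(k-2)\binom{n-k}{2}$.*

For sparse graphs we need a matrix $M$ whose rank is small as well as $\kappa(M)$. The idea of taking a squared polynomial in the sizes of set intersections is due to Kwan et al. [16]. We combine it with the next result.

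**Theorem 6.3** (Frankl and Wilson [8]). *Let $q$ be a prime. Consider a family of $(q^2-1)$-subsets of a $q^3$-set, no two distinct members of which meet in $-1\pmod q$ elements. Then the family has at most $\binom{q^3}{q-1}$ members.*

Let $k\ge4$ and $|T|=k-2$. Let $q$ be the least prime with $q^{q^2-1}\ge k$, and put $d=d(k)=q^{6q}$. By Bertrand's postulate $q=O(\sqrt{\log k})$, so $d=k^{o(1)}$. Since $\binom{q^3}{q^2-1}\ge q^{q^2-1}$, we can choose distinct $(q^2-1)$-subsets $A_t$, $t\in T$, of a $q^3$-set $\Omega$. Let

$$M(t,t')=\gamma\prod_{i=1}^{q-1}\bigl(|A_t\cap A_{t'}|-iq+1\bigr)^2,$$

where $\gamma>0$ is small enough that $M\le1$. The diagonal is positive. For $t\ne t'$, the entry vanishes exactly when $|A_t\cap A_{t'}|\equiv-1\pmod q$. So $\kappa(M)\le d$ by Theorem 6.3.

Let $J$ consist of the subsets of $\Omega$ with at most $2q-2$ elements, and let $J_t=\{j\in J:j\subseteq A_t\}$. Then $|J|\le d$, and all the sets $J_t$ have the same size $\nu$. Let $H=(U,F)$ be arbitrary and $W=U\cup J$. Let $E_0$ consist of $F$ and all edges between $J$ and $T\cup U$.

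Fix a column $(t',uv)$. The number $\mu(t)=M(t,t')$ is a polynomial of degree $2q-2$ in the incidence vector of $A_t$. Expanding it into multilinear monomials gives a vector $\lambda\in\mathbb R^J$ with $\mu(t)=\lambda(J_t)$ for all $t$. With $\Lambda=\max_j|\lambda_j|$, put

$$\begin{gathered}
c(uv)=1,\qquad a(u)=\Lambda\nu,\qquad a(v)=\Lambda\nu+1,\\
c(ju)=\Lambda-\lambda_j,\qquad c(jv)=\Lambda+\lambda_j,\qquad a(j)=2\Lambda\qquad(j\in J),\\
c(tj)=2\Lambda\qquad(t\in T,\ j\in J_t),
\end{gathered}$$

and let all other weights be 0. Then $J$ is a hub set of weight $2\Lambda$. Moreover

$$a(u)-c(J_t,u)=\mu(t),\qquad a(v)-c(J_t,v)=1-\mu(t),$$

so $\sigma_t(X)$ equals (6.1). By Lemma 4.2 the point $x^{a,c}$ lies in $P(G,r)$. Its slacks for the partitions $\pi(X\cup J_t\cup\{t\})$ form a positive multiple of column $(t',uv)$ of $\widehat M$. Theorem 3.1 and Lemma 6.1 now yield the following.

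**Theorem 6.4.** *Let $k\ge4$ and $d=d(k)=k^{o(1)}$. For every simple graph $H=(U,F)$ there is an instance $(G,r)$ with $k$ special nodes, at most $|U|+d$ ordinary nodes and $|F|+O(d(|U|+k))$ edges such that*
$$\operatorname{xc}(P(G,r))\ge(k-2)|F|/d.$$

## 7. A matching formulation

Number the nodes $v_1,\dots,v_n$ with the special nodes first, and suppose that $k\ge2$. As in the minimum cut algorithm of Hao and Orlin [12], we classify a set by the first node that it separates from $v_1$.

For $2\le i\le n$, let $\mathcal B_i$ be the class of sets whose first node is $v_i$. For $2\le i\le k$, let $\mathcal A_i$ be the class of their complements. Members of these classes are called *B-sets* and *A-sets* of *index* $i$. Consider the following system in $y\in\mathbb R^V$ and $z_2,\dots,z_k\ge0$, where $z_i=0$ for $i>k$:

$$\begin{aligned}
y(V)&=0,\\
y(S)+z_i&\le f(S)&&\text{for } S\in\mathcal B_i,\ 2\le i\le n,\\
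y(S)-z_i&\le f(S)&&\text{for } S\in\mathcal A_i,\ 2\le i\le k.
\end{aligned}\tag{7.1}$$

With $z=0$ this is close to the directed formulation of Magnanti and Raghavan [19], which implies the partition inequalities. The variables $z_i$ allow us to prove the converse as well.

Let $\mathcal F$ be a finite multiset of A-sets and B-sets. Let $\alpha_i$ and $\beta_i$ count its members in $\mathcal A_i$ and $\mathcal B_i$, with $\alpha_i=0$ for $i>k$. Call $\mathcal F$ *balanced* if every node lies in the same number $N$ of members and $\beta_i\ge\alpha_i$ for all $i$. Write $f(\mathcal F)=\sum_{S\in\mathcal F}f(S)$.

**Lemma 7.1.** *If $x\ge0$ satisfies (2.2), then $f(\mathcal F)\ge0$ for every balanced $\mathcal F$.*

**Proof.** We use induction on $N$, the case $N=0$ being trivial. Among the finitely many balanced families with the given $N$, take one that minimizes $f(\mathcal F)$ and, subject to this, maximizes $\sum_{S\in\mathcal F}|S|^2$.

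To *uncross* two members is to replace them by their intersection and their union. This preserves $N$ and does not increase $f(\mathcal F)$. It increases $\sum|S|^2$ unless the two sets are nested. So uncrossing two members that are not nested never gives a balanced family.

Let $S,S'\in\mathcal F$ have indices $j$ and $i$, with $i\le j$.

(a) *If $S$ is a B-set and $v_j\in S'$, then $S$ and $S'$ are nested, and $S\subsetneq S'$ when $i<j$.* Indeed, $S\cap S'\in\mathcal B_j$, and $S\cup S'$ is in the class of $S'$. When $i<j$, the set $S'$ contains a node preceding $v_j$.

(b) *If $S$ is an A-set and $v_j\notin S'$, then $S$ and $S'$ are nested, and $S'\subsetneq S$ when $i<j$.* Indeed, $S\cup S'\in\mathcal A_j$, and $S\cap S'$ is in the class of $S'$. When $i<j$, the set $S$ contains both $v_1$ and $v_i$, while $S'$ does not.

The family has $N$ A-sets, since these are the members containing $v_1$. Let $h$ be their least index and put $\ell=\alpha_h$. Counting the members through $v_2,\dots,v_h$ gives $\beta_i=0$ for $i<h$ and $\beta_h=\ell$. For a node $v$, let

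- $\omega(v)$ count the members of index $h$ containing $v$;
- $\beta(v)$ count the B-sets of $\mathcal F$ of index greater than $h$ containing $v$;
- $\alpha(v)$ count the A-sets of $\mathcal F$ of index greater than $h$ missing $v$.

Since $v$ lies in $N$ members,

$$\omega(v)+\beta(v)-\alpha(v)=\ell.\tag{7.2}$$

*Claim 1: $\omega(v)\le\ell$ for all $v$.*

Otherwise let $v_j$ be the first node with $\omega(v_j)>\ell$. As $\omega=\ell$ on $v_1,\dots,v_h$, we have $j>h$. By (7.2), $\alpha(v_j)>\beta(v_j)\ge\beta_j\ge\alpha_j$. So $v_j$ is missed by an A-set $S\in\mathcal F$ of some index $i$ with $h<i<j$. By (b), every member of index $h$ that misses $v_i$ lies in $S$, and hence misses $v_j$. Thus $\omega(v_i)\ge\omega(v_j)>\ell$, contrary to the choice of $j$. This proves Claim 1.

By (a) and (b), the members in $\mathcal A_h$ form a chain, and so do those in $\mathcal B_h$. Let $A$ be the largest set of the first chain and $B$ the smallest of the second. By Claim 1 they are disjoint.

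Put $R=V\setminus(A\cup B)$. Each $v\in R$ has $\omega(v)<\ell$, so $\beta(v)>0$ by (7.2). Among the B-sets of $\mathcal F$ that have index greater than $h$ and meet $R$, let $\mathcal M$ be the set of inclusionwise maximal ones. They cover $R$.

*Claim 2: if $S\in\mathcal M$ has index $j$, then $\beta_j>\alpha_j$.*

Take $v\in S\cap R$. By (a), every member of index $h$ containing $v_j$ contains $v$, so $\omega(v_j)\le\omega(v)<\ell$. By (a) and the maximality of $S$, no B-set of $\mathcal F$ with index strictly between $h$ and $j$ contains $v_j$. Hence (7.2) gives $\beta_j=\beta(v_j)>\alpha(v_j)\ge\alpha_j$. This proves Claim 2.

Suppose that two distinct sets of $\mathcal M\cup\{A,B\}$ meet. Name them $S$ and $S'$, with $S\in\mathcal M$ of index $j$ and $S'$ of index $i\le j$. They are not nested. For $S'\in\mathcal M$ this follows from maximality. For $S'\in\{A,B\}$ it holds because $S$ meets $R$ and $S'$ contains $v_1$ or $v_h$. Now $S\cup S'$ is in the class of $S'$, and $S\cap S'$ is a B-set. By Claim 2, uncrossing leaves the family balanced, a contradiction.

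Thus $\mathcal M\cup\{A,B\}$ is a partition of $V$. It separates the special nodes $v_1$ and $v_h$, so the sum of $f$ over its parts is nonnegative. Remove one copy of each part from $\mathcal F$. Then $N$, $\alpha_h$ and $\beta_h$ drop by one. The members of $\mathcal M$ have distinct indices, so the remaining family is balanced by Claim 2. Induction completes the proof. □

**Lemma 7.2.** *A vector $x\ge0$ satisfies (2.2) if and only if (7.1) has a solution.*

**Proof.** Let $(y,z)$ be a solution and $\pi$ a separating partition. The part containing $v_1$ is in some $\mathcal A_i$ with $i\le k$. The part containing $v_i$ is then in $\mathcal B_i$, and all other parts are B-sets. In the sum of the corresponding inequalities the two terms $z_i$ cancel, and we obtain (2.2).

Conversely, suppose that (7.1) has no solution. By Farkas' lemma there is a nonnegative combination of its inequalities in which all the $y(v)$ have the same coefficient, the $z_i$ $(i\le k)$ have nonnegative coefficients, and the right-hand side is negative. The conditions on the coefficients define a rational cone, so the multipliers can be taken integral. They form a balanced family with $f(\mathcal F)<0$. By Lemma 7.1, $x$ violates (2.2). □

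**Theorem 7.3.** *Let $K\subseteq V$ meet every edge of $G$. Then*
$$\operatorname{xc}(P(G,r))=O((k+|K|)m),$$
*and in particular $\operatorname{xc}(P(G,r))=O(nm)$. If $r$ is constant, then $\operatorname{xc}(P(G,r))=O(|K|m)$.*

**Proof.** The polytope consists of the $x\in[0,1]^E$ that satisfy (2.2) and have $\sum_if(V_i)\ge-1$ for all partitions. The first condition is void if $k\le1$, and is expressed by (7.1) otherwise. By Theorem 3.2, the second says that some vector $y'$ has $y'(V)\ge-1$ and $y'(S)\le f(S)$ for all nonempty $S$. Group these last constraints by the first node of $S$.

Number the ordinary nodes of $K$ immediately after the special nodes. A nonempty set $S$ avoiding $K$ is stable, so $\sum_{v\in S}f(\{v\})\le f(S)$. Hence, in both systems, the constraints for sets of ordinary nodes avoiding $K$ follow from those for singletons. There remain $O(k+|K|)$ classes of constraints, and Lemma 3.3 applies to each. This proves the first bound, which also covers $r\equiv1$.

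If $r\equiv2$, the partition inequalities amount to $f(S)\ge0$ for all nonempty $S$ missing a fixed node of $K$. Apply Lemma 3.3, with $y=0$ and $\theta=0$, once for each other node of $K$. Sets avoiding $K$ are again handled by the singletons. □

We can now compare the two bounds.

**Corollary 7.4.**

(a) *If $k=\Omega(n)$ and $n-k=\Omega(n)$, then $\operatorname{xc}(P(K_n,r))=\Theta(n^3)$.*

(b) *For every $k\ge4$ there are arbitrarily large instances with $k$ special nodes for which $\operatorname{xc}(P(G,r))$ is at least $mk^{1-o(1)}$ and at most $O(mk)$. On the same graphs, it is at most $mk^{o(1)}$ when $r$ is replaced by a constant vector. Here $o(1)$ refers to $k\to\infty$.*

(c) *For every $\tau\in[1,2]$ there are arbitrarily large instances with $m=n^{\tau+o(1)}$ and $\operatorname{xc}(P(G,r))=(nm)^{1-o(1)}$.*

**Proof.** Part (a) follows from Theorems 6.2 and 7.3.

For (b), apply Theorem 6.4 to a star $H$ with $N\ge k$ edges. Then $m=O(dN)$, so the lower bound is $\Omega(km/d^2)$. The center of the star, the nodes $s,s'$ and the nodes of $J$ meet every edge. So Theorem 7.3 applies with $|K|\le d+3$.

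For (c), take for $H$ any graph with $k$ nodes and $\lceil k^\tau/3\rceil$ edges. Then $n=\Theta(k)$ and $m=k^{\tau+o(1)}$. The lower bound is $k^{1+\tau-o(1)}$ and the upper bound is $O(nm)$. □

Our lower bounds concern exact separation and the polytope $P(G,r)$ itself. They do not cover stronger relaxations, and we have not matched Theorem 5.2 by an algorithm. The violations in Section 5 are only inverse polynomial, and the graphs there have nodes of large degree. We do not know whether the factor $k$ persists for violations of constant size, or on planar graphs.
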